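# Minimax Regret of Proximal Dose Rules: When the Dimensions of the Two Proxies Do Not Add

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for proximal dose rules treat the two proxies as ordinary covariates and pay for the sum of their dimensions. We determine when this cost is necessary. Suppose the covariates lie in a cube and have a bounded density, the response is Lipschitz in the dose, an optimal rule has Besov smoothness $\alpha$, and a bounded treatment bridge is known or estimated accurately enough. If the proxies $W$ and $Z$ have bounded densities given the confounders, the minimax regret is $n^{-\alpha/(3\alpha+D)}$ up to logarithms, where
$$D=D_X+\max\{D_Z,\ D_W+\min(\alpha,D_Z)\}$$
and $D_X,D_W,D_Z$ are the dimensions of the measured confounders and the two proxies. The hidden confounder may be arbitrary, and no density needs to be smooth. With a finite hidden confounder and no measured confounders, $D$ falls to $\max(D_W,D_Z)$. If the proxies also satisfy a quantitative rank condition, it falls to $\max(D_W,D_Z-3\alpha)$.

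## 1 Introduction

An individualized dose rule assigns a continuous treatment from a patient's covariates. Chen et al. (2016) learn such rules by outcome-weighted learning (O-learning) when all confounders are measured. Proximal causal inference replaces that requirement with an outcome proxy $W$ and a treatment proxy $Z$ of a hidden confounder $U$ (Miao et al., 2018; Cui et al., 2024). It has been applied to binary treatment rules (Qi et al., 2024; Shen & Cui, 2023) and to dose rules based on the measured confounders $X$ (Garriga et al., 2026).

Anonymous (2026), hereafter *the source*, uses an auxiliary proxy $Z^*$ to learn dose rules $d(X,W,Z)$. For an $\alpha$-smooth optimal rule in total dimension $D_0$, its regret exponent is at best $\min\{1/6,\alpha/(4\alpha+3D_0)\}$. With a known bridge, the smoothing argument used for continuous-action bandits (Krishnamurthy et al., 2020) gives $\alpha/(3\alpha+D_0)$. This is also the minimax exponent in a randomized trial with unstructured covariates, so it looks like the natural limit.

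However, the proximal model says that $Z$ is independent of $(W,Y(a))$ given $(U,X)$. The source uses this only to remove bias. Independence of this kind is known to speed up density estimation (Vandermeulen & Ledent, 2021; Chhor et al., 2024), and bounded factorizations play a similar role in matrix completion (Srebro & Shraibman, 2005). Those results estimate the object that factorizes. Here that object may be arbitrarily rough. Only its maximizer over the dose is smooth, and the maximizer need not factorize.

We make three contributions.

1. For noisy proxies, we find the minimax exponent. It beats the unstructured one exactly when $\alpha<D_Z$. The upper bound rests on a covering lemma that approximately determines the value of a rule from a few of its slices.
2. We construct an example in which a smooth rule writes $\min(\alpha,D_Z)$ dimensions of $Z$ into the binary digits of the dose. It gives the matching lower bound.
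3. For a finite $U$ and no $X$, we find two further exact exponents. Under a quantitative rank condition, up to $3\alpha+D_W$ treatment proxies can enter the rule at no cost in the exponent.

With a sufficiently accurate bridge, the minimax regret in each model below is $n^{-\alpha/(3\alpha+D_m)}$ up to logarithms.

| Model | Added condition | Effective dimension |
|---|---|---|
| $\mathcal P_0$ | none (baseline) | $D_0=D_X+D_W+D_Z$ |
| $\mathcal P_1$ | noisy proxies | $D_1=D_X+\max\{D_Z,D_W+\min(\alpha,D_Z)\}$ |
| $\mathcal P_2$ | also finite $U$ and no $X$ | $D_2=\max(D_W,D_Z)$ |
| $\mathcal P_3$ | also informative proxies | $D_3=\max(D_W,D_Z-3\alpha)$ |

Section 2 fixes notation and Section 3 defines the models. Section 4 describes the learners, Section 5 states the bounds, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Preliminaries

We observe $n\ge3$ independent copies of $(S,Z^*,A,Y)$, where $S=(X,W,Z)\in[0,1]^{D_0}$, $D_X\ge0$ and $D_W,D_Z\ge1$. The dose $A$ and the potential outcomes $Y(a)$ lie in $[0,1]$. Recommended doses are always clipped to $[0,1]$. The value of a rule is $V(d)=\mathbb E[Y(d(S))]$, and $V^*$ is its maximum over measurable rules.

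Fix $\alpha>0$, $r=\lfloor\alpha\rfloor+1$ and a constant $K\ge2^{D_Z+4}$. With $\omega_r$ the $r$th modulus of smoothness, define the $B^\alpha_{1,\infty}$ ball
$$\mathcal B=\{d:[0,1]^{D_0}\to[0,1]\ :\ \omega_r(d,t)_{L_1}\le Kt^\alpha\text{ for all }t>0\}.$$
Write $L=\log n$ and $\mathbb E_n$ for the sample mean. Positive constants $c,C$ depend only on $\alpha$, $K$ and the dimensions.

## 3 Dose finding with two proxy views

### 3.1 Basic assumptions

**Assumption 1** (Proximal model).

1. $Y=Y(A)$, $p(a\mid U,X,Z)>0$, and $(Z,Z^*,A)\perp\!\!\!\perp(Y(a),W)\mid(U,X)$ for all $a$.
2. A bridge $q_1(Z^*,A,X)$ with $|q_1|\le K$ satisfies $\mathbb E[q_1\mid U,A,X,Z]=1/p(A\mid U,X,Z)$.
3. $W$ is complete for $U$ given $(A,X)$ and given $(A,X,Z)$.

The source derives the equation in (2) from its observed-data version and (3).

**Assumption 2** (Regularity). The response $\mu(u,x,w,a)=\mathbb E[Y(a)\mid U=u,X=x,W=w]$ is $K$-Lipschitz in $a$. The density of $(S,A)$ is at most $K$. Some rule in $\mathcal B$ has value $V^*$.

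These two assumptions define $\mathcal P_0$. It is the setting of the source's regret theorem, specialized to a cube and a bounded density.

**Assumption 3** (Noisy proxies). $p(w\mid u,x)\le K$ and $p(z\mid u,x)\le K$.

This holds whenever each proxy is a function of $(U,X)$ plus independent noise with density at most $K$.

**Assumption 4** (Finite confounder). $D_X=0$, and $U$ takes $k\le K$ values.

**Assumption 5** (Informative proxies). The learner is given features $f(W),g(Z)\in[-1,1]^k$ such that $\Gamma=\mathbb E[f(W)g(Z)^\top]$ satisfies $\|\Gamma^{-1}\|\le K$.

Adding Assumptions 3, 4 and 5 in turn defines $\mathcal P_1\supset\mathcal P_2\supset\mathcal P_3$.

As in the source, the bridge is fitted on separate data. We treat the fit as a fixed function $\hat q$ with
$$|\hat q|\le K,\qquad\|\hat q-q_1\|_{L_2(P)}\le\delta\le1.\tag{1}$$

### 3.2 Representations of the value

Let $T(s,a)=p(s)\,\mathbb E[Y(a)\mid S=s]$, so that $V(d)=\int T(s,d(s))\,ds$. The function $T$ is bounded and Lipschitz in $a$. Let $\langle\cdot,\cdot\rangle$ denote the Lebesgue inner product.

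**Theorem 1.** *Let $F$ be bounded and measurable. In $\mathcal P_0$,*
$$\mathbb E[Yq_1F(S,A)]=\langle T,F\rangle.\tag{2}$$
*In $\mathcal P_1$,*
$$T(s,a)=p(x)\int p(w\mid u,x)\,\mu(u,x,w,a)\,p(z\mid u,x)\,P(du\mid x).\tag{3}$$
*In $\mathcal P_3$, if $(W',Z')$ belongs to an independent second patient,*
$$\langle T,F\rangle=\mathbb E\big[Yq_1\,g(Z)^\top\Gamma^{-1}f(W')\,F(W,Z',A)\big].\tag{4}$$

Identity (2) underlies the source's method, and (3) restates the conditional independence. Identity (4) uses the matrix inversion of Miao et al. (2018); see Schott (2026) for related identification of joint laws. It lets one patient's outcome be reused at every other patient's value of $Z$.

## 4 Learning algorithms

### 4.1 A finite set of candidate rules

For model $\mathcal P_m$, put $\epsilon_m=n^{-\alpha/(3\alpha+D_m)}$. Let $\phi=2^{-J}$ be the smallest power of two that is at least $\max(\epsilon_m,\delta^{2/3})$, and let $\Lambda=\lceil J/\alpha\rceil$. Then
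$$\phi^{-D_m/\alpha}\le n\phi^3,\qquad\delta\le\phi^{3/2},\qquad J,\Lambda\le CL.\tag{5}$$

Let $\Theta$ consist of the polynomials of degree below $r$ whose coefficients lie in $[-C,C]\cap n^{-1}\mathbb Z$. Thus $|\Theta|\le n^C$. A *candidate* is a sequence $(d_0,\dots,d_\Lambda)$ with two properties. On each dyadic cube $Q$ of side $2^{-l}$, the function $d_l$ is an element of $\Theta$ rescaled to $Q$. Also, with $d_{-1}=0$,
$$2^{-lD_0}\sum_Q\|d_l-d_{l-1}\|_{\infty,Q}\le C2^{-l\alpha}\qquad(0\le l\le\Lambda).\tag{6}$$
Each learner maximizes a criterion over candidates and returns $d=d_\Lambda$.

Fix a fine dyadic grid with mesh between $2^{-\Lambda}/(2n)$ and $2^{-\Lambda}/n$. Let $\bar s$ be the centre of the fine cell containing $s$. Let $I_j(a)$ be the dyadic interval of length $2^{-j}$ containing the clipped dose $a$, and put
$$F_d(s,a)=\phi^{-1}\mathbb I\{a\in I_J(d(\bar s))\}.$$
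Lipschitz continuity gives $|\langle T,F_d\rangle-V(d)|\le C\phi$.

In $\mathcal P_0$, and in $\mathcal P_1$ when $\alpha\ge D_Z$, we use the ordinary O-learning criterion $\mathbb E_n[Y\hat qF_d(S,A)]$.

### 4.2 Noisy proxies

For $\mathcal P_1$ with $\alpha<D_Z$, we split the value into increments at successive dose resolutions.

For $0\le j\le J$, let $d^{(j)}$ be the sum of those pieces $(d_l-d_{l-1})\mathbb I_Q$ whose supremum norm exceeds $2^{-j}/(\Lambda+1)$. Then $\|d^{(j)}-d_\Lambda\|_\infty\le2^{-j}$. For $j\ge1$, define an array on the fine grid by
$$c_j(s)=\big(I_j(d^{(j)}(\bar s)),\ I_{j-1}(d^{(j-1)}(\bar s))\big).$$
Its entries, called *labels*, are pairs $b=(I,I')$ with $\operatorname{diam}(I\cup I')\le6\cdot2^{-j}$. There are at most $C2^j$ such labels. Put $\kappa_b=\mathbb I_I/|I|-\mathbb I_{I'}/|I'|$.

Compare two arrays by
$$\rho(c,c')=\max_x\sup_{|\sigma|,|t|\le1}\Big|\mathbb E_{w,z}\big[\{\sigma(w,c(x,w,z))-\sigma(w,c'(x,w,z))\}\,t(z)\big]\Big|,\tag{7}$$
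where $\sigma,t$ are functions and $w,z$ are uniform on the grid. This distance does not depend on the data or on their law.

Among all arrays $c_j$ of candidates, choose a smallest $\rho$-net of radius $C_*2^j\phi$, with $C_*$ from Lemma 4. Let $\tilde c_j$ be a net point nearest to $c_j$. The criterion is
$$\sum_{j=1}^J\mathbb E_n\big[Y\hat q\,\kappa_{\tilde c_j(S)}(A)\big].\tag{8}$$

### 4.3 A finite confounder

In $\mathcal P_2$, the kernel $T$ has rank at most $K$ between $(w,a)$ and $z$. We fit a low-rank kernel to a family of product tests.

Index the level-$\Lambda$ cubes in $w$ by $i\le N_W$ and those in $z$ by $j\le N_Z$. On the pair $(i,j)$, the function $F_d$ is a translate of a kernel that depends only on the local polynomial $\theta\in\Theta$. It therefore has a singular value decomposition
$$\sum_v\lambda_{\theta v}\,\xi_{i\theta v}(w,a)\,\zeta_{j\theta v}(z),\tag{9}$$
with decreasing $\lambda_{\theta v}$ and at most $(2n)^{D_Z}$ terms. The left functions do not depend on $j$, and the right functions do not depend on $i$.

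Let $M\le(2n)^{D_Z}$ be a power of two. For every choice of $(\theta_i)\in\Theta^{N_W}$, take a smallest $1/2$-net of the unit sphere of
$$\operatorname{span}\{\xi_{i\theta_iv}:i\le N_W,\ M\le v<2M\}.$$
Let $\mathcal F_M$ be the union of these nets, and define $\mathcal G_M$ likewise from the $\zeta$'s. Then
$$\log|\mathcal F_M\times\mathcal G_M|\le H_M:=CML(N_W+N_Z).$$

For each $F=\xi\otimes\zeta$ with $\xi\in\mathcal F_M$ and $\zeta\in\mathcal G_M$, compute
$$\mathbb E_n\big[Y\hat qF\,\mathbb I\{|F|\le\sqrt{n/H_M}\}\big].\tag{10}$$
Choose a kernel $\hat T$ of rank at most $K$ such that every $\langle\hat T,F\rangle$ is within $\gamma_M=C(\sqrt{H_M/n}+\delta)$ of (10). Take $\hat T=0$ if none exists. The criterion is $\langle\hat T,F_d\rangle$.

### 4.4 Informative proxies

In $\mathcal P_3$, let $\hat\Gamma=\mathbb E_n[f(W)g(Z)^\top]$. The criterion is the sample version of (4):
$$\frac1{n^2}\sum_{i,j=1}^nY_i\hat q_i\;g(Z_i)^\top\hat\Gamma^{-1}f(W_j)\;F_d(W_i,Z_j,A_i).\tag{11}$$
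We set it to zero if $\hat\Gamma$ is singular. This is O-learning with signed weights on the $n^2$ covariate pairs $(W_i,Z_j)$.

## 5 Theoretical results

**Theorem 2** (Upper bounds). *Let $m\in\{0,1,2,3\}$. For every law in $\mathcal P_m$ and every $\hat q$ satisfying (1), the corresponding learner obeys*
$$\mathbb E[V^*-V(\hat d)]\le C\big(n^{-\alpha/(3\alpha+D_m)}+\delta^{2/3}\big)\log^4n.$$

The term $\delta^{2/3}$ comes from the same balance of bridge error and bandwidth as in the source. The improvement is in the first term, and the next theorem shows that its exponent is optimal.

**Theorem 3** (Lower bounds). *Let $m\in\{0,1,2,3\}$. For all sufficiently large $n$,*
$$\inf_{\hat d}\sup_{\mathcal P_m}\mathbb E[V^*-V(\hat d)]\ge c\,n^{-\alpha/(3\alpha+D_m)}(\log n)^{-\alpha}.$$
*This holds even if the dose is known to be uniformly randomized, so that $q_1=1$. The logarithmic factor can be omitted for $m\ne1$. If $D_X\ge1$, the bound for $m=1$ holds even with binary $U$.*

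The minimax regret is therefore $\epsilon_m$ up to logarithms whenever $\delta\le\epsilon_m^{3/2}$. The source's bridge rate $\delta=n^{-1/4}$ suffices when $D_m\ge3\alpha$.

For example, take that bridge rate with $\alpha=2$, $D_X=0$, $D_W=6$ and $D_Z=7$. The source's exponent is at most $2/47$. The exact exponents in $\mathcal P_0,\dots,\mathcal P_3$ are $2/19$, $2/14$, $2/13$ and $2/12$.

The term $\min(\alpha,D_Z)$ in $D_1$ has a simple origin. The response $\mu$ cannot depend on $z$, but it depends on the dose, and the rule makes the dose depend on $z$. At spatial resolution $h$, doses matter to precision $h^\alpha$. A smooth rule can thus send about $\min(h^{-\alpha},h^{-D_Z})$ groups of patients to separate doses. At each of these doses, the response can pose a separate learning problem in $(x,w)$.

## 6 Discussions

The conditional independence that identifies a proximal dose rule can also make it easier to learn. A randomized trial whose covariates had the same structure would gain equally.

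The comparison of $\mathcal P_2$ with $\mathcal P_3$ shows that informative proxies can improve the exponent even when the bridge is known. The last clause of Theorem 3 explains why Assumption 4 excludes continuous $X$: without further regularity in $x$, a finite $U$ gives no gain in the exponent over $\mathcal P_1$.

The results have three limitations. The learners use global searches, and we make no claim about their running time. They are tuned with $\alpha$, $K$ and $\delta$. Finally, the bounds match only up to logarithms, and we claim optimality only when $\delta\le\epsilon_m^{3/2}$.

## References

Anonymous. Proximal causal learning of optimal individualized dose rule. Submission to ICLR 2027, 2026.

F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.

G. Chen, D. Zeng, and M. Kosorok. Personalized dose finding using outcome weighted learning. *JASA*, 2016.

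J. Chhor, O. Klopp, and A. Tsybakov. Generalized multi-view model: Adaptive density estimation under low-rank constraints. arXiv:2404.17209, 2024.

Y. Cui, H. Pu, X. Shi, W. Miao, and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. *JASA*, 2024.

R. DeVore and V. Popov. Interpolation of Besov spaces. *Trans. AMS*, 1988.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

T. Garriga et al. Decision-aware proximal bridge learning for optimal treatment selection. arXiv:2605.16989, 2026.

A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*, 2020.

W. Miao, Z. Geng, and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

Z. Qi, R. Miao, and X. Zhang. Proximal learning for individualized treatment regimes under unmeasured confounding. *JASA*, 2024.

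M. Rudelson and R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. *JACM*, 2007.

C. Schott. Identifying interventional joint distributions via extended bridge functions. arXiv:2605.20007, 2026.

T. Shen and Y. Cui. Optimal treatment regimes for proximal causal learning. *NeurIPS*, 2023.

N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Vandermeulen and A. Ledent. Beyond smoothness: Incorporating low-rank analysis into nonparametric density estimation. *NeurIPS*, 2021.

H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.

## A Technical proofs

### A.1 Supporting lemmas

The first three lemmas are standard.

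**Lemma 1** (Approximation). *For every $d\in\mathcal B$, some candidate satisfies $|V(d_\Lambda)-V(d)|\le C\phi$.*

*Proof.* Project $d$ orthogonally onto polynomials of degree below $r$ on each level-$l$ cube. The projection is bounded in $L_1$ and $L_\infty$. By Whitney's inequality (DeVore & Popov, 1988), its $L_1$ error is at most $C\omega_r(d,2^{-l})_{L_1}$. Rounding the coefficients adds $C/n$ and gives $d_l$ with $\|d-d_l\|_1\le C2^{-l\alpha}$. Equivalence of norms on polynomials gives (6). Finally, $|V(d)-V(d_\Lambda)|\le C\|d-d_\Lambda\|_1$. ∎

**Lemma 2** (Bernstein's inequality with a union bound). *Consider at most $e^H$ functions, where $H\ge L$. With probability at least $1-n^{-2}$, each of them satisfies*
$$|(\mathbb E_n-\mathbb E)F|\le C\big(\|F\|_{L_2(P)}\sqrt{H/n}+\|F\|_\infty H/n\big).$$

**Lemma 3** (Matrix Chernoff). *Let $\hat\Sigma$ average $n'$ i.i.d. positive semidefinite matrices $\Xi_i$ of dimension $N'$, with mean $\Sigma$ and norm at most $R$. For $\lambda>0$,*
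$$\tfrac12(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq2(\Sigma+\lambda)$$
*with probability at least $1-2N'\exp\{-n'\lambda/(8(R+\lambda))\}$.*

This is Theorem 1.1 of Tropp (2012), applied to $(\Sigma+\lambda)^{-1/2}(\Xi_i+\lambda)(\Sigma+\lambda)^{-1/2}$.

The next lemma is the main step for $\mathcal P_1$. It builds on row and column sampling of matrices (Frieze & Kannan, 1999; Rudelson & Vershynin, 2007) and its ridge analysis (Bach, 2013). We need a version with many labels in which the cost of one family of slices is not multiplied by the number of labels.

**Lemma 4** (Covering by slices). *Let $\mathcal C$ be a class of arrays $\mathsf X\times\mathsf W\times\mathsf Z\to\{1,\dots,B\}$ on finite sets. Let $0<\eta\le1$ and $L_0=\log(2|\mathsf X||\mathsf W||\mathsf Z|B/\eta)$. Suppose that, in fixed prefix-free binary codes, every $c\in\mathcal C$ satisfies:*

- *the slices $c(\cdot,\cdot,z)$ have average code length at most $H_W$;*
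- *the slices $c(\cdot,w,\cdot)$ have average code length at most $H_Z$.*

*If $H_W,H_Z\ge L_0$, then $\mathcal C$ contains a $C_*\eta$-net for (7) whose log-cardinality is at most*
$$C\eta^{-2}L_0\,(BH_W+H_Z).$$
*Here $C$ and $C_*$ are absolute constants.*

*Proof.* Fix $c$. Draw uniform independent points $z_1,\dots,z_{n_1}$ and $w_1,\dots,w_{n_2}$, where
$$n_1=\lceil C_0B\eta^{-2}L_0\rceil,\qquad n_2=\lceil C_0\eta^{-2}L_0\rceil.$$
For a large absolute $C_0$, a union bound makes all uses of Lemma 3 below valid for all $x$ at once, with probability at least $3/4$. We fix $x$ and suppress it.

**Step I: weights.** Let $\omega(w,b)=\mathbb P_z\{c(w,z)=b\}+1/B$. Let $\hat\omega$ be its version computed from the $z_j$. The scalar case of Lemma 3, with $R=1$ and $\lambda=1/B$, gives $\omega/2\le\hat\omega\le2\omega$ for all $(w,b)$.

For a function $v(w,b)$, define
$$|v|_w^2=\sum_b\frac{v(w,b)^2}{\omega(w,b)},\qquad\|v\|^2=\mathbb E_w|v|_w^2,\qquad\|v\|_\circ^2=\frac1{n_2}\sum_i|v|_{w_i}^2.$$
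Give $\mathbb R^{\mathsf Z}$ and $\mathbb R^{n_1}$ their root-mean-square norms. With $v_z(w,b)=\mathbb I\{c(w,z)=b\}$, define operators
$$\mathsf Mt=\mathbb E_z[t(z)v_z],\qquad\hat{\mathsf M}y=\frac1{n_1}\sum_jy_jv_{z_j}.$$
Cauchy–Schwarz within each label gives, for every $w$,
$$|\mathsf Mt|_w\le\|t\|,\qquad|\hat{\mathsf M}y|_w\le\sqrt2\,\|y\|.\tag{12}$$

**Step II: sampling $z$.** We have $\mathsf M\mathsf M^*=\mathbb E_z[v_z\otimes v_z]$ and $\|v_z\|^2\le B$. Lemma 3 with $\lambda=\eta^2$ gives $\mathsf M\mathsf M^*\preceq2\Omega$, where $\Omega=\hat{\mathsf M}\hat{\mathsf M}^*+\eta^2$. Put
$$\mathsf G=\hat{\mathsf M}^*\Omega^{-1}\mathsf M,\qquad\mathsf E=\mathsf M-\hat{\mathsf M}\mathsf G=\eta^2\Omega^{-1}\mathsf M.$$
Since $\|\Omega^{-1/2}\mathsf M\|\le\sqrt2$, we obtain $\|\mathsf G\|\le\sqrt2$ and $\|\mathsf E\|\le\sqrt2\eta$. By (12), $|\mathsf Et|_w\le3\|t\|$ for every $w$.

**Step III: sampling $w$.** Condition on the $z_j$. The quadratic forms $|\mathsf Et|_w^2$ and $|\hat{\mathsf M}y|_w^2$ have norms at most $9$ and $2$. Lemma 3 with $\lambda=\eta^2$ gives, for all $t$ and $y$,
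$$\|\mathsf Et\|_\circ^2\le5\eta^2\|t\|^2,\qquad\|\hat{\mathsf M}y\|^2\le2\|\hat{\mathsf M}y\|_\circ^2+\eta^2\|y\|^2.\tag{13}$$

**Step IV: records.** By Markov's inequality, the sampled slices have total code length at most $2(n_1H_W+n_2H_Z)$ with probability at least $1/2$. Some sample therefore has this property and satisfies Steps I–III for all $x$. Call that sample, together with its slices, the *record* of $c$. The logarithm of the number of possible records is at most $C(n_1H_W+n_2H_Z)$.

Suppose $c$ and $c'$ have the same record, and mark objects built from $c'$ with primes. The two arrays share $\hat\omega$, so their weighted norms agree within a factor of two. They also share $\hat{\mathsf M}$.

For $\|t\|\le1$, put $y=(\mathsf G-\mathsf G')t$. Then $\|y\|\le2\sqrt2$ and
$$(\mathsf M-\mathsf M')t=\hat{\mathsf M}y+(\mathsf E-\mathsf E')t.$$
The left side vanishes at each $w_i$. The first inequality in (13) therefore gives $\|\hat{\mathsf M}y\|_\circ\le C\eta$, and the second gives $\|\hat{\mathsf M}y\|\le C\eta$. Hence $\|(\mathsf M-\mathsf M')t\|\le C\eta$.

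Finally, $\sum_b\omega(w,b)=2$ implies $\mathbb E_w\sum_b|v(w,b)|\le\sqrt2\|v\|$ for every $v$. Thus $\rho(c,c')\le C_*\eta$, and one array per record forms the net. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 1.** Assumption 1 gives
$$\mathbb E[Yq_1\mid U,S,A]=\frac{\mu(U,X,W,A)}{p(A\mid U,X,Z)}$$
and $p(a\mid U,S)=p(a\mid U,X,Z)$. Integrating proves (2). Conditional independence of $Z$ and $(W,Y(a))$ proves (3).

For (4), let $\pi_u=\mathbb P(U=u)$, $f_u=\mathbb E[f(W)\mid U=u]$ and $g_u=\mathbb E[g(Z)\mid U=u]$. The invertible $k\times k$ matrix $\Gamma$ equals $\sum_{u\le k}\pi_uf_ug_u^\top$. Therefore
$$g_u^\top\Gamma^{-1}f_v=\mathbb I\{u=v\}/\pi_u.$$
By (2) and (3), the right side of (4) is
$$\sum_{u,v}\pi_u\pi_v\,g_u^\top\Gamma^{-1}f_v\int p(w\mid u)\mu(u,w,a)p(z\mid v)F(w,z,a)\,dw\,dz\,da.$$
Only the terms with $u=v$ remain, and they sum to $\langle T,F\rangle$. ∎

### A.3 Proofs for Section 5

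**Proof of Theorem 2.** We show that each criterion estimates $V(d_\Lambda)$ uniformly within $CL^4\phi$, up to an additive constant common to all candidates. Lemma 1 then gives the result. The exceptional events have total probability at most $CL/n^2\le C\phi$, and regret is at most one.

By (2) and Cauchy–Schwarz,
$$|\mathbb E[Y\hat qF]-\langle T,F\rangle|\le C\delta\|F\|_2.\tag{14}$$

**Model $\mathcal P_0$.** There are at most $\exp(CL\phi^{-D_0/\alpha})$ functions $F_d$. Each has $\|F_d\|_2^2=\|F_d\|_\infty=1/\phi$. Lemma 2, (5) and (14) bound the uniform error by $CL\phi$. This also covers $\mathcal P_1$ when $\alpha\ge D_Z$, since then $D_1=D_0$.

**Model $\mathcal P_1$ with $\alpha<D_Z$.** Let $\Phi(c)=\int T(s,a)\kappa_{c(s)}(a)\,ds\,da$. Telescoping gives
$$\Big|V(d_\Lambda)-\langle T,1\rangle-\sum_{j=1}^J\Phi(c_j)\Big|\le C\phi.$$

For a level-$j$ label $b$, Lipschitz continuity gives $|\int\mu\,\kappa_b\,da|\le6K2^{-j}$. Fix $(u,x)$ in (3). By Assumption 3, the fine-cell averages of $p(w\mid u,x)\int\mu\,\kappa_b\,da$ and of $p(z\mid u,x)$ are bounded by $C2^{-j}$ and $K$. After rescaling, they are admissible as $\sigma$ and $t$ in (7). Integrating over $(u,x)$ yields
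$$|\Phi(c_j)-\Phi(\tilde c_j)|\le C2^{-j}\rho(c_j,\tilde c_j)\le C\phi.$$

We next bound the size of the net. To describe a slice of $c_j$, give its position and list the pieces of $d^{(j)}$ and $d^{(j-1)}$ that it meets. Each item takes $CL$ bits.

By (6) and Markov's inequality, the fraction of level-$l$ cubes retained is at most $CL2^{j-l\alpha}$. A uniformly chosen $w$ therefore meets, on average, at most $CL2^{j-l\alpha}2^{l(D_X+D_Z)}$ retained cubes at that level. Because $\alpha<D_Z$, the sum over $l$ is dominated by $l=\Lambda$. For a slice at fixed $z$, we simply count all cubes that it meets. We may thus take
$$H_Z=CL^22^j\phi^{1-(D_X+D_Z)/\alpha},\qquad H_W=CL\phi^{-(D_X+D_W)/\alpha}.$$

Apply Lemma 4 with $B\le C2^j$ and $\eta=2^j\phi$. The log-size of the net is at most
$$CL^32^{-j}\big\{\phi^{-2-(D_X+D_W)/\alpha}+\phi^{-1-(D_X+D_Z)/\alpha}\big\}\le CL^32^{-j}\phi^{-1-D_1/\alpha}\le CL^32^{-j}n\phi^2.$$
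Both $\|\kappa_b\|_2^2$ and $\|\kappa_b\|_\infty$ are at most $C2^j$. By Lemma 2 and (14), the $j$th term of (8) estimates $\Phi(\tilde c_j)$ uniformly within
$$C(L^{3/2}\phi+L^3\phi^2+\delta2^{j/2})\le CL^3\phi.$$
Summing over $j\le CL$ proves the claim.

**Model $\mathcal P_2$.** Each test $F$ has $\|F\|_2=1$. Truncating it at height $\sqrt{n/H_M}$ changes $\langle T,F\rangle$ by at most $K\sqrt{H_M/n}$. Lemma 2 and (14) then show that $T$ satisfies all the constraints on $\hat T$. Hence $\Delta=\hat T-T$ has rank at most $2K$, and
$$|\langle\Delta,\xi\otimes\zeta\rangle|\le2\gamma_M\qquad(\xi\in\mathcal F_M,\ \zeta\in\mathcal G_M).\tag{15}$$

Define a seminorm on functions of $(w,a)$ by
$$|\nu|_M^2=\sum_i\max_{\theta\in\Theta}\sum_{M\le v<2M}\langle\nu,\xi_{i\theta v}\rangle^2.$$
It is the largest norm of a projection of $\nu$ onto one of the subspaces defining $\mathcal F_M$. Thus $|\nu|_M\le2\max_{\xi\in\mathcal F_M}|\langle\nu,\xi\rangle|$. Define $|t|_M$ for functions of $z$ in the same way.

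Let $F_d^M$ collect the terms of (9) with $M\le v<2M$, over all pairs $(i,j)$. Since $\sum_v\lambda_{\theta v}^2=(\phi N_WN_Z)^{-1}$, these terms have $\lambda_{\theta v}\le(M\phi N_WN_Z)^{-1/2}$. Cauchy–Schwarz over $v$, and then over $i$ and $j$, gives
$$|\langle\nu\otimes t,F_d^M\rangle|\le(M\phi)^{-1/2}|\nu|_M|t|_M.\tag{16}$$

Consider the span of the left factors of $\Delta$, modulo the null space of $|\cdot|_M$. By Auerbach's lemma, it has a basis of unit vectors $\nu_i$ whose coordinate functionals have norm one. Write $\Delta=\sum_i\nu_i\otimes t_i$, plus terms whose left factors are null.

For $\zeta\in\mathcal G_M$, (15) gives $|\sum_i\nu_i\langle t_i,\zeta\rangle|_M\le4\gamma_M$. So $|\langle t_i,\zeta\rangle|\le4\gamma_M$ for each $i$, and hence $|t_i|_M\le8\gamma_M$. Null terms contribute nothing by (16). Summing over the at most $CL$ values of $M$ and using (5),
$$|\langle\Delta,F_d\rangle|\le C\sum_M\frac{\gamma_M}{\sqrt{M\phi}}\le CL^{3/2}\sqrt{\frac{N_W+N_Z}{n\phi}}+\frac{C\delta}{\sqrt\phi}\le CL^{3/2}\phi.$$

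**Model $\mathcal P_3$.** The vector function $\tau(w,a)=\int T(w,z,a)g(z)\,dz$ is bounded and Lipschitz in $a$. Define
$$\Psi_d(z)=\int\tau(w,d(w,z))\,dw,\qquad\hat\Psi_d(z)=\mathbb E_n[Y\hat q\,g(Z)F_d(W,z,A)].$$
Criterion (11) is $\mathbb E_n[\hat\Psi_d(Z)^\top\hat\Gamma^{-1}f(W)]$. The calculation proving (4) gives $V(d)=\mathbb E[\Psi_d(Z)^\top\Gamma^{-1}f(W)]$.

As $d$ and $z$ vary, there are at most $\exp(CL\phi^{-D_W/\alpha})$ functions $F_d(\cdot,z,\cdot)$. The argument for $\mathcal P_0$ therefore gives
$$\sup_{d,z}\|\hat\Psi_d(z)-\Psi_d(z)\|\le CL\phi.$$
Also $\|\hat\Gamma^{-1}-\Gamma^{-1}\|\le C\sqrt{L/n}$ for large $n$; smaller $n$ are absorbed in the constant. It remains to bound $(\mathbb E_n-\mathbb E)[f(W)\Psi_d(Z)^\top]$ uniformly.

Write $\Psi_{d_\Lambda}$ as a fixed constant vector plus a sum, over levels $l$ and cubes $Q=Q_W\times Q_Z$, of
$$\mathbb I_{Q_Z}(z)\int_{Q_W}\{\tau(w,d_l(w,z))-\tau(w,d_{l-1}(w,z))\}\,dw.$$
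Over all candidates there are at most $n^C$ such functions. Each is bounded by $C2^{-lD_W}\|d_l-d_{l-1}\|_{\infty,Q}$ and vanishes outside an event of probability at most $K2^{-lD_Z}$. Lemma 2 and (6) bound the total deviation by
$$C\sum_{l=0}^\Lambda2^{-l\alpha}\Big(\sqrt{2^{lD_Z}L/n}+2^{lD_Z}L/n\Big).$$
Since $3\alpha+D_3\ge D_Z$, we have $2^{\Lambda D_Z}\le Cn$. The sequence $2^{-l\alpha}\sqrt{2^{lD_Z}/n}$ is geometric and is at most $C\phi$ at both $l=0$ and $l=\Lambda$. The sum is therefore at most $CL^2\phi$. ∎

**Proof of Theorem 3.** In this proof $\Lambda$ and $\phi$ are chosen afresh. Let $h=2^{-\Lambda-1}$. A *cell* is a dyadic cube of side $h$, and its *core* is the concentric cube of side $h/2$. Call a function of $z$ *periodic* if it is unchanged when $z_1$ is shifted by $1/2$ modulo one. Let $\chi(z)=\operatorname{sign}(z_1-1/2)$.

Fix a smooth, odd, 1-Lipschitz function $\psi_0$ supported on $[-2,2]$, nonnegative on $[0,2]$, with a positive maximum at $1$. Put $\psi(a)=\phi\psi_0(a/\phi)$, where $\phi\le ch^\alpha$.

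**Step I: a family of models.** Choose the following objects:

- a periodic subset $G$ of the $z$-cores, of measure at least $2^{-D_Z-1}$;
- a periodic grouping $b(z)\in\{1,\dots,B\}$, constant on cells;
- doses $a_1,\dots,a_B\in[1/2,2/3]$, at least $4\phi$ apart;
- signs $\theta_b(x,w)$ and $\vartheta(x,z)$, constant on cells, with $\vartheta$ periodic.

Let $X$, $W$, $A$ and $U\in\{\pm1\}^B$ be independent and uniform, and let $Z^*$ be constant. Draw $Z$ and Bernoulli potential outcomes independently, according to
$$p(z\mid u,x)=1+\tfrac12u_{b(z)}\chi(z)\vartheta(x,z)\mathbb I_G(z),$$
$$\mu(u,x,w,a)=\tfrac12+\mathbb I_{\rm core}(x,w)\sum_{b=1}^Bu_b\,\theta_b(x,w)\,\psi(a-a_b).$$
Periodicity makes the first function a density. The bumps in the second have disjoint interiors, so $\mu$ is 1-Lipschitz in $a$. The bridge is $q_1=1$.

Averaging over $U$ shows that $S$ is uniform and
$$\mathbb E[Y(a)\mid S=s]=\tfrac12+\tfrac12\sigma(s)\,\psi(a-a_{b(z)}),\qquad\sigma=\mathbb I_{\rm core}\mathbb I_G\,\chi\,\vartheta\,\theta_{b(z)}.\tag{17}$$

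To obtain completeness, replace the density of $W$ given $U=u$ by $1+n^{-2}e_u(w)$. Here the $e_u$ are linearly independent, have mean zero, are bounded by one, and vanish on the $w$-cores. The resulting densities are linearly independent, which gives Assumption 1(3). The response is constant off those cores, so no regret changes. The law of the sample moves by at most $1/n$ in total variation.

Suppose a function $\bar a(z)\in[1/2,2/3]$ equals $a_{b(z)}$ on $G$ and satisfies $\omega_r(\bar a,t)_{L_\infty}\le t^\alpha$. By (17), an optimal rule is
$$d^*(s)=\bar a(z)+\phi\sum_Q\sigma_Q\,\beta_Q(s).$$
Here $\sigma_Q$ is the value of $\chi\vartheta\theta_{b(z)}$ on the cell $Q$, and $\beta_Q$ is a rescaled smooth cutoff, supported in $Q$ and equal to one on its core. The second term has modulus at most $C\phi\min\{1,(t/h)^r\}\le t^\alpha$ for small $c$. Thus $d^*\in\mathcal B$, and the model belongs to $\mathcal P_1$.

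**Step II: reduction to testing.** We use Assouad's argument (Tsybakov, 2009). Give the unknown signs independent uniform priors. Suppose that flipping one sign moves the law of the sample by at most $1/2$ in total variation. Then every guess of that sign is wrong with probability at least $1/4$.

At a point with $\sigma(s)\ne0$, the side of $a_{b(z)}$ on which $\hat d(s)$ lies is a guess of $\sigma(s)$. A wrong guess loses at least $c\phi$. Such points have probability at least $c$, so the Bayes regret is at least $c\phi$.

If a flip affects only (17), and only on a set of $s$ of probability $\pi$, the Kullback–Leibler divergence per observation is at most $C\pi\int\psi^2\le C\pi\phi^3$. By Pinsker's inequality, it then suffices that
$$n\pi\phi^3\le c.\tag{18}$$

**Step III: writing $Z$ into the dose.** We build a smooth function with many distinct plateaus, in the spirit of Whitney (1935). For $1\le l\le\Lambda$, set
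$$k_l=\min\{D_Z,\ \lfloor\alpha l\rfloor-\lfloor\alpha(l-1)\rfloor\}.$$
Let $R_l(z)\in\{0,\dots,2^{k_l}-1\}$ be the integer formed by the $(l+1)$th binary digits of $z_1,\dots,z_{k_l}$. Define
$$R(z)=\sum_{l=1}^\Lambda2^{-\lfloor\alpha l\rfloor}R_l(z).$$
This function is periodic and constant on cells. Its summands occupy disjoint binary places. It therefore takes
$$B=2^{\sum_lk_l}=2^{\lfloor\Lambda\min(\alpha,D_Z)\rfloor}$$
equally likely values in $[0,1)$, at least $h^\alpha$ apart. Let $b(z)$ index these values.

The $(l+1)$th digit of $y$ is $\iota(2^ly)$, where $\iota$ is the 1-periodic indicator of $[1/2,1)$. Mollify $\iota$ at radius $\gamma=2^{-D_Z}/(8\Lambda D_Z)$, and let $\tilde R$ be the resulting version of $R$. Then $\tilde R=R$ outside a periodic set of measure at most $4\gamma\Lambda D_Z=2^{-D_Z-1}$. Let $G$ be the $z$-cores with that set removed.

Since $r>\alpha$,
$$\omega_r(\tilde R,t)_{L_\infty}\le C\sum_l2^{-\alpha l}\min\{1,(2^lt/\gamma)^r\}\le C(t/\gamma)^\alpha.$$
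For a small constant $c_1$, Step I therefore applies with
$$a_{b(z)}=\tfrac12+c_1\gamma^\alpha R(z),\qquad\bar a=\tfrac12+c_1\gamma^\alpha\tilde R,\qquad\phi=c_1\gamma^\alpha h^\alpha/4.$$

Fix $\vartheta=1$ and let all the $\theta_b$ be unknown. By (17), one sign affects only one $(x,w)$-cell and one group, so $\pi\le h^{D_X+D_W}/B$. Condition (18) holds with
$$h\asymp n^{-1/\{3\alpha+D_X+D_W+\min(\alpha,D_Z)\}}.$$
The regret is at least $ch^\alpha L^{-\alpha}$.

**Step IV: unknown signs in $Z$.** From now on take $B=1$, $\bar a=a_1=1/2$, $\phi=ch^\alpha$, and let $G$ be all the $z$-cores. Then $U$ is binary.

Fix $\theta_1=1$ and let $\vartheta$ be unknown. Now $\pi\le2h^{D_X+D_Z}$, which gives regret at least $cn^{-\alpha/(3\alpha+D_X+D_Z)}$. Together with Step III, this proves the bound for $\mathcal P_1$. When $D_X=0$, the present family also lies in $\mathcal P_2$.

**Step V: informative proxies.** Let $D_X=0$. Let $f_0(w)$ equal $\operatorname{sign}(w_1-1/2)$ off the $w$-cores and zero on them. In place of the small perturbation in Step I, use $p(w\mid u)=1+uf_0(w)/2$. Completeness and (17) still hold, and the density of $S$ is still one wherever $\sigma\ne0$.

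Reserve the $z$-cells in which the second binary digit of $z_1$ is zero, and fix $\vartheta=1$ there. Let $g_0=\chi$ on their cores and $g_0=0$ elsewhere. For $f=(1,f_0)$ and $g=(1,g_0)$,
$$\Gamma=\operatorname{diag}\big(1,\ 2^{-D_Z-3}(1-2^{-D_W})\big).$$
Hence $\|\Gamma^{-1}\|\le2^{D_Z+4}\le K$, and the family lies in $\mathcal P_3$.

First fix $\vartheta=1$ and let $\theta_1$ be unknown. Then $\pi\le h^{D_W}$, which gives regret at least $cn^{-\alpha/(3\alpha+D_W)}$.

Next fix $\theta_1=1$ and let $\vartheta$ be unknown on the unreserved cells. A flip changes the law of an observation only when $Z$ lies in one pair of cells. The sample laws thus differ by at most $2nh^{D_Z}$ in total variation. Taking $h\asymp n^{-1/D_Z}$ with a small constant gives regret at least $cn^{-\alpha/D_Z}$.

These two bounds prove the claim for $\mathcal P_3$. The first, with Step IV, proves it for $\mathcal P_2$.

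**Step VI: the baseline.** Let $S$ be uniform, and let $U$ record which $z$-core contains $Z$, if any. The response $\mu$ can now carry an independent sign on the core of every $s$-cell. This gives (17) with $\pi\le h^{D_0}$. Obtain completeness as in Step I. The family lies in $\mathcal P_0$ and has regret at least $cn^{-\alpha/(3\alpha+D_0)}$.

**Step VII: binary $U$ when $D_X\ge1$.** Only Step III needs modification. Split the $x$-cube into $N$ equal parts. For each part, draw an independent uniform vector $\xi\in\{\pm1\}^B$ as part of the prior. On that part, let $U=\pm\xi$ with equal probabilities. For fixed $\xi$'s, the hidden variable is just this sign.

Where $\sigma(s)\ne0$, the response becomes
$$\tfrac12+\tfrac12\chi(z)\sum_b\xi_{b(z)}\xi_b\,\theta_b(x,w)\,\psi(a-a_b),$$
and elsewhere it is $1/2$. The term $b=b(z)$ is the one in (17), and all other bumps have the same height. So $d^*$ remains optimal, with the same value.

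Consider the $n$ sampled patients and one test patient. Except with probability at most $(n+1)^2/N$, they lie in distinct parts. On that event, their joint law averaged over the $\xi$'s is the same as in Step III. Letting $N\to\infty$ gives the same Bayes regret. ∎
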